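# RIDGE FUNCTIONS ON INCOMPLETE GRIDS: THE HARDNESS OF FITTING PIECEWISE POLYNOMIAL NETWORKS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the white noise model, ridgelet thresholding is a constructive substitute for fitting a neural network. Candès [*Ann. Statist.* **31** (2003) 1561–1599] left open what can be done on irregular designs. This article shows that, under the exponential time hypothesis, there is no efficient construction of nearly smallest networks for general designs, even in two dimensions.

Fix a nonpolynomial, piecewise polynomial activation, such as the step function or the ReLU. The designs are planar grids with a vanishing fraction of their points removed. No polynomial time algorithm can distinguish responses that are fitted exactly by $n$ neurons from responses of which every one-hidden-layer network with $\exp(n^{1/50})$ neurons explains a vanishing fraction of the sum of squares. The weights are unrestricted, and $n$ is polylogarithmic in the sample size. The proof establishes a similar exponential gap for sparse solutions of linear equations. The results concern procedures whose output is a network of bounded width, and they do not cover the logistic activation.

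*Key words and phrases.* Nonparametric regression, ridge functions, neural networks, irregular designs, sparse regression, lossless expanders, exponential time hypothesis.

## 1. Introduction

Let $X=\{x_1,\dots,x_N\}$ be a set of design points in $\mathbb R^d$, and suppose that we observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,N, \tag{1.1}$$

with independent standard normal errors. Accuracy is measured by $\|g\|_N^2=N^{-1}\sum_i g(x_i)^2$. We ask whether a good fit by a short sum of ridge functions can be computed when one is known to exist.

### 1.1. Networks and ridgelets

Write $\Sigma_n$ for the set of networks

$$g(x)=\sum_{j=1}^n\alpha_j\,\rho(k_j^Tx-b_j),$$

with arbitrary real parameters. Throughout, the activation $\rho$ is fixed. It has finitely many knots, it is a polynomial of degree at most $\kappa$ on each interval that they determine, and these polynomials are not all equal. Examples are the step function, the ramp sigmoid, the ReLU $u_+$ and its integer powers.

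Candès (2003) put the construction of networks first on his list of problems. His proposal was to replace nonconvex optimization by thresholding a ridgelet expansion. He also reported, from Candès (2002), that boundary effects aside, this loses nothing in asymptotic rate of approximation against sigmoidal networks.

That theory is set in $L_2$ of Lebesgue measure. Section 8.2 of Candès (2003) raises the matter of irregularly spaced data and leaves it open.

### 1.2. The problem

A counterpart for general designs would take data that are well fitted by $n$ neurons and return, in polynomial time, a comparable fit with not many more neurons. One might hope for $n(\log N)^C$ neurons. Since $n$ hyperplanes cut space into $O(n^d)$ cells, one might at least hope for a power of this quantity when $d$ is fixed.

Both hopes fail for $d=2$ under the exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001). We use only its consequence that satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $2^{o(m)}$.

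**THEOREM 1.1.** *There are constants $\gamma>0$ and $m_0$, depending on $\rho$, and a deterministic algorithm with the following property. Given a 3-CNF formula in $m\ge m_0$ variables, it produces in time $2^{O(m^{4/5})}$*

- *a design $X\subset\mathbb R^2$ of $N$ points, obtained from a regular square grid by deleting at most a fraction $N^{-\gamma}$ of its points,*
- *a nonzero response $y:X\to\{0,1\}$,*
- *an integer $n$ with $m\le n\le(\log N)^6$,*

*such that:*

(i) *if the formula is satisfiable, some $g\in\Sigma_n$ equals $y$ on $X$;*

(ii) *otherwise, every network $g$ with at most $\exp(n^{1/50})$ neurons obeys*

$$\|y-g\|_N^2\ge(1-N^{-\gamma})\,\|y\|_N^2 .$$

*Consequently, under ETH, no algorithm running in time polynomial in $N$ distinguishes* (i) *from* (ii).

In case (ii), a network exponentially wider than that of case (i) does essentially no better than the zero function. Some limit on the width is needed, since $O(N)$ neurons interpolate any data.

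### 1.3. Earlier work

The hardness theorems of Blum and Rivest (1992), Jones (1997) and Vu (1998) let the dimension grow. So do the results for unrestricted learners in Daniely and Vardi (2021).

In fixed dimension, ReLU networks of fixed width can be trained in polynomial time [Arora, Basu, Mianjy and Mukherjee (2018)]. So can norm-penalized ReLU networks whose width may be as large as $N+1$ [Pilanci and Ergen (2020)]; see Parhi and Nowak (2023) for their statistical properties.

The closest result to ours is due to Froese and Hertrich (2023), who proved that training with a prescribed number of ReLU or threshold neurons is NP-hard in the plane. Their complexity assumption is weaker than ours, but their theorem does not address algorithms that may use extra neurons.

For sparse linear equations, Natarajan (1995) proved NP-hardness. Arora, Babai, Stern and Sweedyk (1997), Amaldi and Kann (1998) and Foster, Karloff and Thaler (2015) obtained inapproximability factors $2^{(\log p)^{1-\epsilon}}$ for this and closely related problems of size $p$. Bhattacharyya et al. (2021) excluded constant factors for the parameterized decoding problem. Zhang, Wainwright and Jordan (2014) gave a computational lower bound on the risk of sparse estimators. To our knowledge, none of these results prevents an algorithm from returning $k^{10}$ variables when $k$ suffice. Theorem 2.1 below excludes $\exp(k^c)$ for a constant $c>0$.

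### 1.4. Overview

Section 2 turns a formula into linear equations that have either a very sparse solution or no moderately sparse approximate solution. Section 3 draws these equations as points and lines in the plane. Section 4 hides the lines in the missing part of a grid and proves Theorem 1.1. Section 5 gives the consequence for estimation, and Section 6 discusses the scope of the results. Two lemmas are proved in the Appendix.

## 2. Sparse solutions of linear equations

Fix a formula in $m$ variables, with $m$ large, and put

$$t=\lceil m^{1/10}\rceil,\qquad r=t^5,\qquad K=2^t,\qquad \eta=\frac1{6t^6},\qquad \delta=2^{-40t^8}.$$

**THEOREM 2.1.** *In time $2^{O(t^8)}$ one can construct a system of linear equations with coefficients $0,\pm1$, in which one right-hand side is $1$ and all the others are $0$. Each unknown occurs in $O(t^{23})$ equations, and:*

(i) *if the formula is satisfiable, there is a $0$–$1$ solution with $O(t^{23})$ ones;*

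(ii) *otherwise, every real vector with at most $K$ nonzero entries violates some equation by more than $\delta$.*

### 2.1. Linear hash functions

We need a family of hash functions whose size is polynomial in $t$ and which handles sets of size $2^t$. Given a map defined on a set $\mathcal S$, call an element of $\mathcal S$ *isolated* if no other element of $\mathcal S$ has the same image.

**LEMMA 2.2.** *In time $2^{O(t^8)}$ one can construct $q=O(t^{17})$ matrices $H_1,\dots,H_q\in\mathbb F_2^{h\times r}$, with $h=O(t\log t)$, having the following property. If $a\le r$ and $\mathcal S\subset\mathbb F_2^{a\times r}$ has at most $K$ elements, then for some $j$ the map $A\mapsto AH_j^T$ isolates all but at most $\eta|\mathcal S|$ elements of $\mathcal S$.*

The Appendix derives this from the lossless expanders of Guruswami, Umans and Vadhan (2009).

### 2.2. The equations

Arrange the Boolean variables, with padding, in a matrix $M\in\mathbb F_2^{r\times r}$. Divide the row indices into $t^2$ blocks of size $t^3$, and let $I$ range over the unions of three blocks. There are at most $t^6$ such sets. The variables of any clause lie in the submatrix $M_I$ formed by the rows in some $I$.

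The unknowns are real numbers, arranged in three kinds of tables. For $1\le i,j\le q$:

- The table $\mu_{I,i}$ is indexed by pairs $(A,B)$. Here $A\in\mathbb F_2^{I\times r}$ satisfies every clause whose variables lie in the rows $I$, and $B\in\mathbb F_2^{h\times r}$ is arbitrary.
- The table $\nu_i$ is indexed by $B\in\mathbb F_2^{h\times r}$.
- The table $\zeta_j$ is indexed by $C\in\mathbb F_2^{r\times h}$.

View a table $\mu$ as a signed measure. For a function $\phi$ of its index, write $\mu[\phi]$ for the image measure, so that $\mu[\phi](z)=\sum_{u:\phi(u)=z}\mu(u)$. We impose the following identities, entry by entry, for all $i,j,I$ and $I'\ne I$:

$$\mu_{I,i}\big[(AH_j^T,BH_j^T)\big]=\zeta_j\big[(C_I,H_iC)\big], \tag{2.1}$$

$$\zeta_j[H_iC]=\nu_i[BH_j^T], \tag{2.2}$$

$$\mu_{I,i}[B]=\nu_i, \tag{2.3}$$

$$\mu_{I,i}\big[(A_{I\cap I'},B)\big]=\mu_{I',i}\big[(A_{I\cap I'},B)\big]. \tag{2.4}$$

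The last equation is

$$\sum_C\zeta_1(C)=1. \tag{2.5}$$

Equations that contain no unknown are discarded.

There are $O(t^6q)=O(t^{23})$ tables, each with $2^{O(t^8)}$ entries. An unknown occurs at most once in each identity, and hence in $O(t^{23})$ equations.

If $M$ satisfies the formula, let $\mu_{I,i}$, $\nu_i$ and $\zeta_j$ be the unit masses at $(M_I,H_iM)$, $H_iM$ and $MH_j^T$, respectively. All the equations hold, which proves Theorem 2.1(i).

### 2.3. The idea

Suppose the equations hold exactly and the supports are small. Hashing hardly shrinks a small support. By (2.1), the largest $\mu$-table is therefore hardly larger than some $\zeta$-table. By (2.2), that table is hardly larger than some $\nu_i$.

But $\nu_i$ is a marginal of every $\mu_{I,i}$. Hence $B$ nearly determines $A$ in all these tables, and one well-chosen value of $B$ selects a complete assignment.

Several ingredients are borrowed. Encoding constraints by equal marginals goes back to Arora, Babai, Stern and Sweedyk (1997), and comparing rows with columns to low-degree testing [Arora and Safra (1998)]. Expanders are used to prevent cancellation in sparse recovery [Berinde et al. (2008)]. Assignments are decoded from short lists in Barto and Kozik (2022) and Guruswami, Ren and Sandeep (2024). The comparison of support sizes above permits lists that are exponentially longer than the number of tables.

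### 2.4. Proof of Theorem 2.1(ii)

Suppose the tables have at most $K$ nonzero entries in all and satisfy every equation to within $\delta$. We construct a satisfying assignment.

Set $\tau_l=(4K)^{-l}$. Call an entry *$l$-large* if its modulus exceeds $\tau_l$, and let $n_l(\mu)$ count the $l$-large entries of a table $\mu$. We use repeatedly that the entries which are not $(l+1)$-large have total modulus at most

$$K\tau_{l+1}=\tau_l/4. \tag{2.6}$$

*Comparing two tables.* Suppose that $\mu[\phi]$ and $\mu'[\phi']$ agree to within $\delta\le\tau_l/4$. Suppose also that, on the set of $(l+1)$-large indices of $\mu$, the map $\phi$ isolates all but a fraction $\eta$. Then

$$n_{l+1}(\mu')\ge n_l(\mu)-\eta\,n_{l+1}(\mu). \tag{2.7}$$

Indeed, let $u$ be $l$-large and isolated in that set. By (2.6), $|\mu[\phi](\phi(u))|>3\tau_l/4$, so $|\mu'[\phi'](\phi(u))|>\tau_l/2$. By (2.6) again, $\mu'$ has an $(l+1)$-large index with image $\phi(u)$. Distinct isolated indices have distinct images, and (2.7) follows.

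*Choosing a level.* Let $p_l$ be the maximum of $n_l$ over all $\mu$-tables and $\zeta$-tables. This sequence is nondecreasing and at most $K$, and (2.5) gives $p_1\ge1$.

Since $(1+\eta)^{t/\eta}\ge K$, some $l\in\{1,4,7,\dots,3t/\eta-2\}$ satisfies $p_{l+3}\le(1+\eta)p_l$. Fix this $l$ and put $p=p_{l+3}$. Then $p_l\ge(1-\eta)p$. Also $l+3\le18t^7+1$, so that

$$\delta\le\tau_{l+3}\le\tau_{l+2}/4 .$$

*Finding a large marginal.* Some $\zeta_j$ satisfies

$$n_{l+1}(\zeta_j)\ge(1-2\eta)p .$$

This is immediate if a $\zeta$-table attains $p_l$. Otherwise some $\mu_{I,i}$ attains it. Regard its indices $(A,B)$ as matrices with $3t^3+h\le r$ rows, and apply Lemma 2.2 to the $(l+1)$-large ones. For the resulting $j$, the inequality follows from (2.1) and (2.7).

Next apply Lemma 2.2 to the transposes of the $(l+2)$-large indices of $\zeta_j$. By (2.2) and (2.7), there is an $i$ with

$$n_{l+2}(\nu_i)\ge(1-3\eta)p. \tag{2.8}$$

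Fix this $i$, and call the $(l+2)$-large indices of $\nu_i$ *tags*.

*Selecting a tag.* Fix $I$. By (2.3) and (2.6), every tag $B$ occurs in at least one $(l+3)$-large index $(A,B)$ of $\mu_{I,i}$. There are at most $p$ such indices. By (2.8), at most $3\eta p$ tags occur more than once.

Summing over $I$ excludes at most $3\eta t^6p=p/2$ tags, which is fewer than the number in (2.8). Thus some tag $B$ has, for every $I$, exactly one matrix $A^I$ such that $(A^I,B)$ is $(l+3)$-large in $\mu_{I,i}$.

*Consistency.* Suppose that $A^I$ and $A^{I'}$ differ on $I\cap I'$, and evaluate (2.4) at $(A^I_{I\cap I'},B)$. By (2.3) and (2.6), the left side has modulus greater than

$$\tau_{l+2}-\delta-\tau_{l+2}/4\ge\tau_{l+2}/2 .$$

The right side contains no $(l+3)$-large entry, so its modulus is at most $\tau_{l+2}/4$. The two sides differ by more than $\delta$, a contradiction.

The matrices $A^I$ are therefore restrictions of a single matrix $M$. Each clause is satisfied by one of them, so $M$ satisfies the formula. □

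## 3. From equations to lines

An *incidence system* consists of a finite set $P\subset\mathbb Z^2$, a point $p_0\in P$, and a finite set $\mathcal L$ of lines with integer slopes and intercepts that cover $P$. Its equations, in real unknowns $\omega_\lambda$, are

$$\sum_{\lambda\in\mathcal L:\ p\in\lambda}\omega_\lambda=\mathbf 1_{\{p=p_0\}},\qquad p\in P. \tag{3.1}$$

**LEMMA 3.1.** *In time $2^{O(t^8)}$ one can construct an incidence system and an integer $U$, with $1/\delta\le U\le 2^{O(t^8)}$. The number $U$ bounds $|P|$, $|\mathcal L|$ and the moduli of all coordinates, slopes and intercepts, and:*

(i) *if the formula is satisfiable,* (3.1) *has a solution with entries $0,\pm1$, of which $O(t^{46})$ are nonzero;*

(ii) *otherwise, every vector with at most $K$ nonzero entries violates some equation of* (3.1) *by more than $1/U$.*

PROOF. Start from Theorem 2.1. For each unknown $z$, add an unknown $z'$ and the equation $z+z'=0$, and replace $-z$ by $z'$ in the original equations. All coefficients are now $0$ or $1$. Label the unknowns $z_v$ with $V\le v<2V$, where $V$ is their number. Label the equations $i=0,1,\dots$, with the inhomogeneous one first.

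For each unknown, take the horizontal line at height $v$. For each equation, take the point $(2i,0)$, and let $p_0=(0,0)$. Whenever $z_v$ occurs in equation $i$, add the *junction* $(2i+1,v)$ to $P$. Add also the *connector* through this junction and $(2i,0)$, which has slope $v$, to $\mathcal L$.

At the abscissa $2i'+1$, this connector has height $v(2(i'-i)+1)$. That height lies in $[V,2V)$ only when $i'=i$. Hence a junction lies on exactly two lines, its horizontal line and its connector. The point $(2i,0)$ lies exactly on the connectors of equation $i$.

Given a solution $z$, assign $-z_v$ to the horizontal line and $z_v$ to each of its connectors. This solves (3.1). In the satisfiable case there are $O(t^{23})$ nonzero unknowns, each with $O(t^{23})$ connectors, which proves (i).

Conversely, suppose $\omega$ has at most $K$ nonzero entries and satisfies (3.1) to within $1/U$. Define $z_v$ as minus the weight of its horizontal line. Each of its connectors has weight within $1/U$ of $z_v$, so the modified equations hold to within $(V+1)/U$. The original equations then hold to within $(V+1)^2/U$. Choose $U\ge(V+1)^2/\delta$, large enough to bound the data, and apply Theorem 2.1(ii). □

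## 4. From lines to networks

We now prove Theorem 1.1, with $n=t^{47}$. Constants denoted by $C$ depend only on $\rho$, and $U$ is large compared with them.

### 4.1. The design

Set

$$J=U^9,\quad w=2J,\quad S=U^{16},\quad T=U^{27},\quad D=U^{30},\quad Z=U^{30\kappa+13}.$$

The dilated lines $S\lambda$, $\lambda\in\mathcal L$, will be called *axes*. If $p$ is an integer point outside $\lambda$, then

$$\operatorname{dist}(Sp,S\lambda)\ge \frac{S}{2U}=\frac{U^{15}}2 . \tag{4.1}$$

Start with the grid of mesh $1/Z$ in $Q=[-D,D]^2$. The design $X$ consists of three parts:

1. The *background* is the set of grid points at distance at least $2w$ from every axis.
2. For each $p\in P\setminus\{p_0\}$, the *window* at $p$ is the set of grid points within distance $w$ of $Sp$.
3. The *targets* are the $J^2$ points $Sp_0+\xi$, with $\xi\in\Xi=\{1,\dots,J\}^2$.

Let $y=1$ on the targets and $y=0$ elsewhere. Thus a narrow corridor around each axis is unobserved, except near the points of $SP$.

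The deleted fraction of the grid is at most $CUw/D\le1/U$. Also $U\le N\le U^{60\kappa+87}$. With $\gamma=1/(60\kappa+88)$, we have

$$3/U\le N^{-\gamma}. \tag{4.2}$$

The construction takes time $2^{O(t^8)}=2^{O(m^{4/5})}$. Since $\log N\ge t^8$, we have $m\le n\le(\log N)^6$.

### 4.2. The satisfiable case

**LEMMA 4.1.** *For any $R>2w$ there is a univariate network $\varphi$ with at most $C$ neurons such that $\varphi(u)=1$ for $|u|\le w$ and $\varphi(u)=0$ for $2w\le|u|\le R$.*

The proof is in the Appendix. Take $R=2D$, let $d_\lambda$ be a signed distance to the axis $S\lambda$, and let $\omega$ be the solution in Lemma 3.1(i). Put

$$g(x)=\sum_\lambda\omega_\lambda\,\varphi(d_\lambda(x)).$$

This network has $O(t^{46})\le n$ neurons and vanishes on the background. By (4.1), it equals $\sum_{\lambda\ni p}\omega_\lambda$ within distance $w$ of $Sp$. Hence $g=y$ on $X$, which proves Theorem 1.1(i).

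### 4.3. The unsatisfiable case

Let $g$ have at most $\exp(n^{1/50})=\exp(t^{0.94})$ neurons. We may assume that

$$\sum_{x\in X}(y(x)-g(x))^2\le J^2, \tag{4.3}$$

since otherwise $g$ is worse than the zero function.

A *breakline* is a line $k_j^Tx-b_j=c$, where $k_j\neq0$ and $c$ is a knot of $\rho$. There are at most $K\le U$ breaklines. For $x$ off the breaklines, let $\pi_x$ be the polynomial, of degree at most $\kappa$, that agrees with $g$ near $x$. Write $\|\pi\|_Q=\sup_Q|\pi|$.

The breaklines need not follow the corridors, and their weights may be huge. We shall divide them into groups whose total jumps are small, and then read off a solution of (3.1).

**Step 1: quiet points.** Call $x$ *quiet* if the open unit disc about $x$ lies in $Q$ and meets no breakline, and every grid point in that disc belongs to $X$ and has response $0$.

Such a disc contains a square of side $1$. For large $Z$, the root mean square over the grid points of that square is uniformly equivalent to the supremum norm there, on polynomials of degree at most $\kappa$. By (4.3), the root mean square of $\pi_x$ is at most $J/Z$. Extrapolating to $Q$ gives

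$$\|\pi_x\|_Q\le\beta:=CD^\kappa J/Z=CU^{-4}\qquad\text{for quiet }x. \tag{4.4}$$

**Step 2: a transversal.** There are at most $2U$ breaklines and axes together. Some direction makes an angle of at least $\pi/(4U)$ with all of them. Rotate the coordinates $(s,u)$ about the origin so that this direction is vertical.

Each of our lines is then the graph of an affine function $\ell(s)$, with slope at most $2U$ in modulus. The vertical distance from a point to such a line is between $1$ and $2U$ times the Euclidean distance.

Crossing a breakline upward changes $\pi_x$ by a polynomial that does not depend on the place of crossing. Thus there are polynomials $\Delta_0$ and $\Delta_\ell$ with

$$\pi_x=\Delta_0+\sum_{\text{breaklines }\ell\text{ below }x}\Delta_\ell . \tag{4.5}$$

For an affine function $a$, put

$$\|a\|_T=\max_{|s|\le T}|a(s)|=|a(0)|+T|a'|.$$

If $s$ is uniform on $[-T,T]$ and $\theta<1/3$, then

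$$\mathbb P\{|a(s)|<\theta\|a\|_T\}\le3\theta .$$

When $T|a'|\ge\|a\|_T/3$, this follows by measuring an interval. In the other case, $|a|\ge\|a\|_T/3$ throughout $[-T,T]$.

Take $\theta=1/(7U^2)$ and sum over the fewer than $2U^2$ pairs of lines. We obtain $s_*\in[-T,T]$ such that every pair satisfies

$$\|\ell-\ell'\|_T\le7U^2\,|\ell(s_*)-\ell'(s_*)|. \tag{4.6}$$

**Step 3: groups of lines.** Let $\mathcal O$ be the set of $u$ for which $(s_*,u)$ is at distance less than $1$ from a breakline, or less than $2w+1$ from an axis. A breakline contributes an open interval of length at most $4U$. An axis contributes one of length at most $4U(2w+1)$. The total length is at most $24U^2J$.

Choose $u_-\in[-D/2,-D/4]$ and $u_+\in[D/4,D/2]$ outside $\mathcal O$. Every point $(s_*,u)$ with $u\in[u_-,u_+]\setminus\mathcal O$ is quiet.

For each component of $\mathcal O$ between $u_-$ and $u_+$, form a *group* from the lines that cross the transversal $s=s_*$ in that component. Both endpoints of the component are quiet. By (4.4) and (4.5), every group $G$ satisfies

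$$\Big\|\sum_{\text{breaklines }\ell\in G}\Delta_\ell\Big\|_Q\le2\beta . \tag{4.7}$$

A component containing no axis has length at most $4U^2$. Hence (4.6) gives, for $\ell,\ell'\in G$,

$$\|\ell-\ell'\|_T\le\begin{cases}U^5,&\text{if }G\text{ contains no axis},\\ U^{14},&\text{in every case}.\end{cases} \tag{4.8}$$

No group contains two axes. To see this, let $\lambda\ne\lambda'$. In the original coordinates, one of the points of $\lambda$ with abscissa $0$ or $1$ is an integer point outside $\lambda'$. Its dilate has norm at most $3U^{17}<T$. By (4.1), the two axes are at least $U^{15}/2$ apart in $\|\cdot\|_T$, which exceeds the bound (4.8).

Finally, the height of a line changes by at most $4UT$ over $[-T,T]$. A breakline that crosses the transversal below $u_-$ therefore passes below the whole disc $|x|\le2U^{17}$. One that crosses above $u_+$ passes above it. For $x$ in this disc and off the breaklines, (4.5) becomes

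$$\pi_x=\pi_{(s_*,u_-)}+\sum_G\ \sum_{\text{breaklines }\ell\in G\text{ below }x}\Delta_\ell . \tag{4.9}$$

**Step 4: recovering the equations.** Call $\xi\in\Xi$ *good* if all the points

$$x_p=Sp+\xi,\qquad p\in P,$$

are at distance greater than $U^5$ from every breakline. A strip of half-width $U^5$ contains at most $3JU^5$ points of $\Xi$. The fraction of offsets that are not good is thus at most $3U^7/J\le1/U$.

Fix a good $\xi$. All the points $x_p$ lie in the disc where (4.9) holds. There are three possibilities for the contribution of a group $G$ at $x_p$.

(a) *The group contains no axis.* Its breaklines are within $U^5$ of one another, and $x_p$ is farther than that from each. They all pass on the same side of $x_p$. By (4.7), the contribution has norm at most $2\beta$.

(b) *The group contains $S\lambda$, and $p\notin\lambda$.* By (4.1), $x_p$ is at distance at least $U^{15}/2-w>U^{14}$ from the axis. By (4.8), all the breaklines in $G$ again pass on the same side of $x_p$. The contribution has norm at most $2\beta$.

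(c) *The group contains $S\lambda$, and $p\in\lambda$.* In this case the contribution is the same for all $p\in P\cap\lambda$. Indeed, for two such points $p,p'$, the vector $x_p-x_{p'}$ is parallel to the axis, so $x_p$ and $x_{p'}$ have equal heights above it. By (4.8), the slope of any $\ell\in G$ differs from that of the axis by at most $U^{14}/T$. The signed heights of $x_p$ and $x_{p'}$ above $\ell$ therefore differ by at most

$$4U^{17}\cdot U^{14}/T=4U^4 .$$

If $\ell$ is a breakline, both heights exceed $U^5$ in modulus, so they have the same sign.

Denote the common contribution in (c) by $\Pi_\lambda$, with $\Pi_\lambda=0$ if no breakline is grouped with $S\lambda$. Distinct axes belong to distinct groups. Hence at most $K$ of the polynomials $\Pi_\lambda$ are nonzero.

At most $U$ groups contain breaklines, so (4.4) and (4.9) yield

$$\Big\|\pi_{x_p}-\sum_{\lambda\ni p}\Pi_\lambda\Big\|_Q\le(2U+1)\beta,\qquad p\in P. \tag{4.10}$$

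For $p\ne p_0$, every grid point in the unit disc about $x_p$ belongs to the window at $p$. Thus $x_p$ is quiet and $\|\pi_{x_p}\|_Q\le\beta$.

Now evaluate all the polynomials in (4.10) at the single point $x_{p_0}$. This gives

$$\Big|\sum_{\lambda\ni p}\Pi_\lambda(x_{p_0})-g(x_{p_0})\mathbf 1_{\{p=p_0\}}\Big|\le CU^{-3},\qquad p\in P. \tag{4.11}$$

**Step 5: conclusion.** Suppose that $|g(x_{p_0})|>1/U$, and put

$$\omega_\lambda=\Pi_\lambda(x_{p_0})/g(x_{p_0}).$$

This vector has at most $K$ nonzero entries. By (4.11), it satisfies (3.1) to within $CU^{-2}\le1/U$, contradicting Lemma 3.1(ii).

Hence $|g|\le1/U$ at every target with a good offset, and

$$\sum_{x\in X}(y(x)-g(x))^2\ge(1-1/U)^3J^2\ge(1-3/U)\sum_{x\in X}y(x)^2 .$$

Together with (4.2), this proves Theorem 1.1(ii).

A polynomial time algorithm distinguishing the two cases would decide satisfiability in time $2^{O(m^{4/5})}$, contrary to ETH. The proof of Theorem 1.1 is complete. □

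## 5. Consequences for estimation

Return to the model (1.1) with $d=2$. Assume that the knots of $\rho$, its values at the knots and the coefficients of its pieces are rational.

An *efficient network estimator* is a possibly randomized polynomial time algorithm. It receives $X$, $n$ and the observations, rounded to polynomially many bits. It returns a network with rational parameters and at most $\exp(n^{1/50})$ neurons. The *randomized* ETH extends ETH to algorithms with bounded probability of error.

**THEOREM 5.1.** (i) *Let $\hat f\in\Sigma_n$ minimize the residual sum of squares to within $1$. For every planar design with $N\ge2$ and every $f\in\Sigma_n$,*

$$E\|\hat f-f\|_N^2\le C\,\frac{n\log N}{N}.$$

(ii) *Assume the randomized ETH, and let $\tilde f$ be an efficient network estimator. For infinitely many $N$ there are a design as in Theorem 1.1, an integer $n\le(\log N)^6$ and a function $f\in\Sigma_n$ with $\|f\|_N=1$, such that*

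$$E\|\tilde f-f\|_N^2\ge\tfrac12 .$$

On these problems least squares has risk $O((\log N)^7/N)$, while the efficient network estimator is not even consistent.

PROOF. A line divides $X$ into the points on it and the points on either side in at most $N^C$ ways. Once these divisions are fixed for all breaklines, the values of a network on $X$ lie in a subspace of dimension at most $Cn$. Thus $v=\hat f-f$, viewed in $\mathbb R^N$, belongs to one of at most $N^{Cn}$ fixed subspaces of dimension at most $Cn$.

Let $W$ be the largest Euclidean norm of the projection of $\varepsilon$ onto one of these subspaces. The chi-square tail bound and a union bound give $EW^2\le Cn\log N$. The definition of $\hat f$ gives $|v|^2\le2W|v|+1$, and so $|v|^2\le4W^2+2$. This proves (i).

Suppose that (ii) fails for some $\tilde f$. Given a large formula, construct $(X,y,n)$ and put $f=y/\|y\|_N$. Simulate the rounded observations, which can be done with negligible error in total variation. Run the estimator and compute its loss to within $1/100$.

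If the formula is satisfiable, then $f$ agrees on $X$ with an element of $\Sigma_n$. By Markov's inequality, the loss is at most $3/4$ with probability at least $1/3-o(1)$. If the formula is unsatisfiable, the loss is always at least $1-N^{-\gamma}$.

A constant number of repetitions decides satisfiability with bounded error in time $2^{O(m^{4/5})}$, a contradiction. □

## 6. Discussion

### 6.1. Other dimensions

Theorem 1.1 holds in every fixed dimension $d\ge2$, with a smaller $\gamma$. Take the product of $X$ with a full grid in the remaining coordinates, and apply the planar bound on each slice.

It has no analogue on the line for the step function or the ReLU. There, dynamic programming finds the best fit with $n+1$ constant or linear pieces, and $O(n)$ neurons reproduce that fit on the design.

### 6.2. Relative error and greedy algorithms

The error in Theorem 1.1 is relative to $\|y\|_N^2$, which is a negative power of $N$. Some such feature is unavoidable. For the step function, the outer weights in case (i) can be taken to be $\pm1$. The relaxed greedy algorithm then reaches an absolute squared error $O(n^2/k)$ with $k$ neurons [Barron (1993)].

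That guarantee depends on the size of the weights relative to the signal, whereas Theorem 5.1(i) depends only on the number of neurons. Our results show that, under the stated hypotheses, an efficient network estimator cannot have a guarantee of the second kind on all designs.

### 6.3. What remains open

The proof uses the polynomial pieces of $\rho$ in (4.4) and (4.5). A smooth sigmoid can vary gradually along a corridor, and we make no claim for the logistic function.

The deleted points are chosen adversarially. The theorems do not address the complete grid, or random designs with a density bounded above and below.

Finally, the obstruction concerns the construction of a network of moderate width. Whether an efficient estimator of some other form can attain the risk in Theorem 5.1(i) on every planar design is not settled here.

## APPENDIX

PROOF OF LEMMA 2.2. We use the following case of Theorem 3.3 of Guruswami, Umans and Vadhan (2009).

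*Let $E$ be an irreducible polynomial of degree $r$ over $\mathbb F_q$. For a polynomial $F$ over $\mathbb F_q$ of degree less than $r$, put $F_i=F^{2^i}\bmod E$ and*

$$\Gamma(F,z)=(z,F_0(z),\dots,F_{t-1}(z)),\qquad z\in\mathbb F_q .$$

*Then every set $\mathcal S$ of at most $2^t$ such polynomials satisfies*

$$|\Gamma(\mathcal S\times\mathbb F_q)|\ge(q-(r-1)t)\,|\mathcal S| .$$

Let $q$ be the least power of $2$ that is at least $2r^2t/\eta$, so that $q=O(t^{17})$. Exhaustive search finds $E$ in time $q^{O(r)}$.

Identify $\mathbb F_2^r$ with the polynomials of degree less than $r$ having coefficients in $\mathbb F_2$. Squaring is additive in characteristic $2$, so the map $F\mapsto(F_i(z))_{i<t}$ is $\mathbb F_2$-linear; this observation appears in Cheraghchi (2010). Let $H_z$ be its matrix, which has $h=t\log_2q$ rows. With $\eta_0=rt/q$, every $\mathcal S\subset\mathbb F_2^r$ of size at most $K$ obeys

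$$\operatorname*{Ave}_z|H_z\mathcal S|\ge(1-\eta_0)|\mathcal S| . \tag{A.1}$$

Now let $\mathcal S$ be a set of at most $K$ matrices with $a$ rows. Write

$$L_z(\mathcal S)=|\mathcal S|-|\mathcal SH_z^T|.$$

We show by induction on $a$ that

$$\operatorname*{Ave}_zL_z(\mathcal S)\le a\eta_0|\mathcal S| . \tag{A.2}$$

The case $a=1$ is (A.1). For larger $a$, partition $\mathcal S$ into classes $\mathcal S_v$ according to the first row $v$. For each value of $H_zv$, retain one largest class. The total size of the retained classes is

$$\sum_{k\ge1}\big|H_z\{v:|\mathcal S_v|\ge k\}\big| .$$

By (A.1), its average over $z$ is at least $(1-\eta_0)|\mathcal S|$.

The retained classes have disjoint images. Hence $L_z(\mathcal S)$ is at most the total size of the discarded classes plus $\sum_vL_z(\mathcal S_v)$. Within each class the first row is constant, so the induction hypothesis applies to the remaining rows. This proves (A.2).

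The number of elements that are not isolated is at most $2L_z(\mathcal S)$. For some $z$, this is at most $2r\eta_0|\mathcal S|\le\eta|\mathcal S|$. □

PROOF OF LEMMA 4.1. Choose a knot $c$ whose left and right polynomials $p_-$ and $p_+$ differ. Choose distinct points $c_0,\dots,c_\kappa$ in the interior of the piece to the left of $c$. By Lagrange interpolation, there are numbers $\alpha_j$ such that

$$p_-(c+v)=\sum_j\alpha_j\,p_-(c_j+v)\qquad\text{for all }v.$$

For small $a>0$, consider

$$\psi(u)=\rho(c+au)-\sum_j\alpha_j\,\rho(c_j+au).$$

This function vanishes on $[-2R,0)$. On $(0,2R]$ it equals a nonzero polynomial, of some degree $k\le\kappa$.

Take the $k$th forward difference of $\psi$ with step $w/(4\kappa+4)$, and normalize it. We obtain a network $\chi$ of bounded width which, on $|u|\le R+3w/2$, equals $0$ for $u\le-w/4$ and $1$ for $u>0$. Then

$$\varphi(u)=\chi(u+3w/2)-\chi(u-3w/2)$$

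has the required properties. □
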